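# The influence of discarded individuals in matching via multimarginal unbalanced optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching via unbalanced optimal transport discards poorly matched individuals by giving them little weight. This article asks whether individuals with little weight also have little influence. We determine, up to constants, how far the matching can move when individuals of total weight $\delta$ are deleted, uniformly over costs and sample sizes. With $J$ treatment arms, entropic penalty $\varepsilon$ and Kullback–Leibler marginal penalty $\rho$, the answer is $\delta$ if $\varepsilon>(J-2)\rho$. It is $\delta\log(1/\delta)/\log\log(1/\delta)$ at equality, and $\delta^\alpha$ below this threshold, with an explicit $\alpha\in(1/2,1)$. The last two rates are attained with the squared Euclidean cost, and they carry over to the estimated causal effect. The amplification can be removed through the design of the cost. If the cost compares arms along the edges of a connected graph, then influence is bounded by a multiple of weight for all penalties exactly when the graph is a path or a star with three leaves.

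## 1 Introduction

A researcher who reports a matched comparison usually also reports who was matched. The weights are then read as a record of whose data drive the result. For a method that chooses all weights jointly, this reading needs justification, because an individual affects the estimate through the weights of everybody else as well.

Gunsilius and Xu (2021) propose to match several treatment arms at once by entropy-regularized unbalanced optimal transport. An attraction of their method is that it decides by itself whom to discard. We ask whether it abides by that decision: if individuals with almost no weight are actually removed and the method is run again, is the matching almost the same?

### 1.1 Existing results and their limits

Most stability results for entropic transport concern the balanced problem, with constants that depend on the size or regularity of the cost or the potentials (Carlier and Laborde, 2020; Eckstein and Nutz, 2022; Chiarini et al., 2024). Yao et al. (2026) treat many marginals along a smooth curve, and Han and Zhu (2026) treat unregularized multimarginal maps. For two unbalanced marginals, Andrade et al. (2026) control the plan through a strong convexity constant of the form $\varepsilon^{-1}e^{-M/\varepsilon}$, where $M\geq\|c\|_\infty$. Such constants degenerate at the small penalties that produce close matches.

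The closest cost-free result is that of Chizat et al. (2018): with two marginals and Kullback–Leibler penalties, the Sinkhorn map contracts the Thompson metric. Gautier et al. (2019) give a contraction principle of the same kind for tensors. This mechanism accounts for the linear regime below. It is lost in general with three arms; Beier et al. (2023) point out that the underlying nonexpansiveness is special to two marginals. We know of no earlier work that determines the cost-free modulus beyond the contractive range.

Sensitivity to dropping a few observations is studied for general estimators by Broderick et al. (2020). González-Sanz et al. (2026) find unbounded influence for transport quantiles, caused there by a local singularity.

### 1.2 Outline of the results

When an individual loses a partner, the method compensates by scaling up that individual's remaining matches. This overloads $J-1$ partners in each of those matches, who compensate in the opposite direction. Each step is damped by $\rho/(\rho+\varepsilon)$, which suggests a transition at $\varepsilon=(J-2)\rho$.

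Section 3 proves that this transition occurs and finds the exact modulus on both sides and at the threshold. Section 4 characterizes the cost structures that avoid it. All proofs are in the appendix.

Several tools are classical. Testing an equation against a power of its solution is the standard $L^p$ accretivity argument. The shape of our result, a sharp exponent improving an $L^2$ estimate, is modeled on elliptic theory (Meyers, 1963; Astala, 1994). Related extremal problems arise for a single conditional expectation (Shargorodsky and Sharia, 2020). On trees we use message passing, as in Haasler et al. (2021), and the reduction from edges to vertices behind the formula of Bartholdi (1999).

## 2 Deleting individuals from a matching

### 2.1 The matching problem

A *data set* consists of finite sets of individuals $\mathcal X_1,\dots,\mathcal X_J$, $J\ge2$, positive probability vectors $\mu_j$ on them, and a real cost $c$ on $\mathcal X=\prod_j\mathcal X_j$. If individual $a$ has covariates $X_a$, the *Euclidean cost* is $c(x)=\sum_{i<j}|X_{x_i}-X_{x_j}|^2$.

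For $\varepsilon,\rho>0$ consider

$$
\min_{\tilde\gamma\ge0}\ \int c\,d\tilde\gamma+\varepsilon\,KL\Big(\tilde\gamma\,\Big\|\bigotimes_j\mu_j\Big)+\rho\sum_jKL(\tilde\gamma_j\|\mu_j),\tag{1}
$$

where a subscript $j$ denotes the $j$-th marginal. The *matching* $\gamma$ is the minimizer, normalized to mass one. The *weight* of $a\in\mathcal X_j$ is $\gamma_j(a)$.

Put $\kappa=\varepsilon/\rho$ and $g(x)=-c(x)/\varepsilon+(1+1/\kappa)\sum_j\log\mu_j(x_j)$. The matching is positive and satisfies the first-order condition

$$
\log\gamma(x)+\kappa^{-1}\sum_j\log\gamma_j(x_j)=g(x)+\text{const}.\tag{2}
$$

For nonempty $E\subset\mathcal X$, equation (2) on $E$ characterizes the minimizer of the continuous, strictly convex function

$$
\sum\gamma\log\gamma+\kappa^{-1}\sum_j\sum\gamma_j\log\gamma_j-\sum g\gamma
$$

over probability vectors supported on $E$. Call this minimizer $\Gamma(g,E)$. We use two elementary facts.

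* **(F1)** If $f\geq0$ vanishes somewhere on $E$, then $\Gamma(g-tf,E)\to\Gamma(g,E\cap\{f=0\})$ as $t\to\infty$. This follows from compactness and uniqueness of the minimizer.
* **(F2)** If an individual is split into two copies that have the same costs and share its $\mu_j$-mass, the matching splits in the same proportions. This follows by substitution in (2).

### 2.2 Deletion and the causal estimator

The weight of a set $S$ of individuals is $\gamma[S]=\sum_j\gamma_j(S\cap\mathcal X_j)$. Let $\gamma^{-S}$ be the matching after deleting $S$ and renormalizing the $\mu_j$, extended by zero. It equals $\Gamma(g,E)$, where $E$ is the set of tuples avoiding $S$. With $\|\gamma-\gamma'\|=\sum_x|\gamma(x)-\gamma'(x)|$, define

$$
\Omega(\delta)=\sup\big\{\|\gamma-\gamma^{-S}\|:\gamma[S]\le\delta\big\}.
$$

The supremum runs over all data sets with $J$ arms and all $S$.

Given outcomes $Y$ in arm 2, Gunsilius and Xu (2021) impute the mean outcome of arm 1 under treatment 2 by

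$$
\hat\psi=\sum_{a\in\mathcal X_1}\mu_1(a)\,\mathbb E_\gamma[Y(x_2)\mid x_1=a].
$$

We write $\hat\psi^{-S}$ for its value after deletion. Throughout, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $J$ and $\kappa$.

## 3 Sharp sensitivity of the optimal matching

For an integer $1\le k<J/2$, put $l=J-k$ and

$$
Q_k(z)=\frac{l\,(kz-l-\kappa)}{k\,\big((k+\kappa)z-l\big)}.
$$

When $\kappa<J-2$, define

$$
\beta=\max_{1\le k<J/2}\ \sup_{z>(l+\kappa)/k}\frac{\log Q_k(z)}{\log z},\qquad \alpha=\frac1{1+\beta}.\tag{3}
$$

The ratio in (3) tends to $-\infty$ at the left endpoint and to $0$ at infinity. It is less than one because $Q_k(z)<l/k<z$. It takes positive values because $Q_1(\infty)=(J-1)/(1+\kappa)>1$. Hence $\beta$ is attained, $0<\beta<1$, and $1/2<\alpha<1$.

**Theorem 1.** *For $0<\delta\le1/20$ we have $\Omega(\delta)\asymp\omega(\delta)$, where*

$$
\omega(\delta)=\begin{cases}\delta,&\kappa>J-2,\\[2pt] \delta\,\dfrac{\log(1/\delta)}{\log\log(1/\delta)},&\kappa=J-2,\\[8pt] \delta^{\alpha},&\kappa<J-2.\end{cases}
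$$

Two arms always fall in the first case. With more arms, $\alpha\to1$ as $\kappa\uparrow J-2$, and $\alpha\to1/2$ as $\kappa\downarrow0$. For three arms, (3) gives the following approximate values.

| $\varepsilon/\rho$ | 0.5 | 0.1 | 0.01 | 0.001 |
|---|---|---|---|---|
| $\alpha$ | 0.93 | 0.75 | 0.59 | 0.53 |

The same modulus controls general changes of the marginals.

**Corollary 1.** *Let $\gamma,\gamma'$ be the matchings for $(\mu_j)$ and $(\mu_j')$, with the same individuals and cost. Suppose $\gamma_j\le\Lambda\mu_j$ and $\gamma'_j\le\Lambda\mu'_j$ for all $j$. If $\Lambda\sum_j\|\mu_j-\mu_j'\|\le\delta\le1/20$, then $\|\gamma-\gamma'\|\lesssim\omega(\delta)$.*

The worst case requires neither an unusual cost nor very unequal weights, and it affects the estimate itself.

**Theorem 2.**

*A. If $|Y|\le1$, $\mu_1\le\Lambda\gamma_1$ and $\gamma[S]\le\delta\le1/20$, then $|\hat\psi-\hat\psi^{-S}|\lesssim\Lambda\,\omega(\delta)$.*

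*B. Let $\kappa\le J-2$. For every sufficiently large $N$ there is a data set with $N$ individuals per arm, uniform $\mu_j$, covariates in $\mathbb R^{2J^2-J}$, the Euclidean cost and outcomes $\pm1$, in which every individual has weight $\asymp1/N$. Moreover, for a set $S$ consisting of one individual from each arm,*

$$
\|\gamma-\gamma^{-S}\|\asymp|\hat\psi-\hat\psi^{-S}|\asymp\omega(1/N).
$$

Below the threshold, $J$ individuals of ordinary weight can therefore move the estimate by $N^{-\alpha}$. On the other hand, $\alpha$ strictly exceeds the exponent $1/2$ given by an $L^2$ argument. For fixed $\kappa$, bounded outcomes and weights $\asymp1/N$, a bounded number of deletions thus changes the estimate by $o(N^{-1/2})$. This holds however the dimension, the cost and the common scale of the penalties vary with $N$.

The arms in Theorem 2.B have different covariate distributions. The threshold persists when they have the same one, as in a randomized trial. Call a class of data sets *Lipschitz* if there is a $C$ such that $\|\gamma-\gamma^{-S}\|\le C\gamma[S]$ throughout the class whenever $\gamma[S]\le1/20$.

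**Proposition 1.** *Consider the data sets with the Euclidean cost and one real covariate whose distribution is the same in all arms. This class is Lipschitz if and only if $\kappa>J-2$.*

The proof identifies the obstruction. Let $P_j=\mathbb E_\gamma[\,\cdot\mid x_j]$, and for functions $v_j$ on $\mathcal X_j$ set

$$
(\mathcal Tv)_j=\kappa v_j+P_j\sum_iv_i .
$$

Up to the factor $1+\kappa$, this is the derivative of the generalized Sinkhorn system. Gunsilius and Xu (2021) invert that derivative by a Neumann series in their central limit theorem. With the same uniform norm on arguments and images, its off-diagonal part has norm $(J-1)/(1+\kappa)$. We show that once this number reaches one, $\mathcal T^{-1}$ admits no bound in that norm that is independent of the data. This does not conflict with limit theory for a fixed problem, since $\mathcal T\succeq\kappa I$ in $L^2$.

## 4 Stable matching via the choice of cost graph

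The Euclidean cost compares every pair of arms. One can instead choose a connected graph $G$ on $\{1,\dots,J\}$ and use a cost $\sum_{ij\in G}c_{ij}(x_i,x_j)$. Call $G$ *Lipschitz* if the class of all data sets with such costs is Lipschitz. Let $\mathsf A$ and $\mathsf D$ be its adjacency and degree matrices.

**Theorem 3.**

*A. A tree is Lipschitz if and only if the matrix*

$$
\mathsf H_\kappa=4I-\mathsf D-\mathsf A+\kappa(\mathsf D-\mathsf A)
$$

*is positive definite. For a star this means $\kappa>J-4$.*

*B. A connected graph is Lipschitz for every $\kappa>0$ if and only if it is a path or the star with three leaves.*

Ordered doses can thus be matched along a chain, for any number of doses and any penalties, with influence bounded by a multiple of weight. Comparing each treatment with a common control has the same guarantee for up to three treatments. With four treatments the guarantee holds only if $\varepsilon>\rho$.

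## 5 Conclusion

Individuals with vanishing weight always have vanishing influence on the matching. Influence is guaranteed to be of the order of the weight for all costs only when $\varepsilon>(J-2)\rho$. Gunsilius and Xu (2021) recommend pairwise matching in large problems for computational reasons. Our results add a statistical reason, and show that a chain keeps the pairwise guarantee while still producing a joint matching.

These are worst-case statements for Kullback–Leibler penalties. We do not determine the typical influence under a given sampling law, the exponent for the class in Proposition 1, or the exact threshold for every graph with cycles.

## A Proofs

Expectations and the norms $\|\cdot\|_p$ are taken under the matching in question. The $P_j$ are orthogonal projections. Hence

$$
R=\Big(I+\kappa^{-1}\sum_jP_j\Big)^{-1}
$$

is self-adjoint on $L^2(\gamma)$, with spectrum in $[\kappa/(\kappa+J),1]$. For any $f$, the functions $v_j=P_jRf$ satisfy

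$$
Rf=f-\kappa^{-1}\sum_jv_j,\qquad(\mathcal Tv)_j=\kappa P_jf.\tag{4}
$$

### A.1 Proof of Theorem 1

We first prove an inequality in $\mathbb R^J$, then apply it to (4), and finally integrate along a path of matchings.

For $u\in\mathbb R^J$ and $0\le b\le1$, write $u_j^{\langle b\rangle}=\operatorname{sgn}(u_j)|u_j|^b$, with $0^{\langle b\rangle}=0$, and $|u|_1=\sum_j|u_j|$. Define

$$
B_b(u)=\kappa\sum_j|u_j|^{1+b}+s\tau,\qquad s=\sum_ju_j,\quad\tau=\sum_ju_j^{\langle b\rangle}.
$$

This function is even and homogeneous of degree $1+b$.

**Lemma 1.**

1. *$B_0(u)\ge(\kappa-J+2)|u|_1$.*
2. *If $\kappa=J-2$, then $B_b(u)\gtrsim b\log(1/b)\,|u|_1^{1+b}$ for all sufficiently small $b>0$.*
3. *If $\kappa<J-2$, there are $C_1,C_2>0$ such that $B_\beta(u)-B_0(u)\ge C_1|u|_1-C_2$.*

*Proof. Part 1.* For $b=0$,

$$
s\tau=|u|_1+\sum_iu_i\sum_{j\ne i}\operatorname{sgn}u_j\ge(2-J)|u|_1 .
$$

*Part 2.* Here $\kappa\ge1$. Normalize so that $\max_j|u_j|=u_1=1$. Since $y^{1+b}\ge y-b$ on $[0,1]$, it suffices to show

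$$
\kappa|u|_1+s\tau\ge\tfrac14b\log(1/b)
$$

for small $b$. This is clear if $s\tau\ge0$. Otherwise let $-y<0$ be the smallest coordinate.

If $s>0>\tau$, then $s\le|u|_1-2y$ and $|\tau|\le(J-1)y^b-1\le\kappa y^b$. Thus

$$
\kappa|u|_1+s\tau\ge(1-y^b)+2y^{1+b}.
$$

The first term suffices if $y\le\sqrt b$, and the second if $y>\sqrt b$.

If $s<0<\tau$, then $y\ge1/J$, so $\tau\le J-1-y^b\le\kappa+b\log J$. Also $|s|\le|u|_1-2$. Thus $\kappa|u|_1+s\tau\ge2\kappa-Jb\log J$, which suffices.

*Part 3.* Suppose first that $u$ has $k$ coordinates equal to $z$ and $l=J-k$ equal to $-1$, with $s=kz-l>0$. Then

$$
B_b(u)=k(s+\kappa z)\big(z^b-Q_k(z)\big).\tag{5}
$$

Now take $b=\beta$, and let $\kappa'$ be the maximum of $-s\tau/\sum_j|u_j|^{1+\beta}$ over $u\ne0$. By (3) and (5), $\kappa'\ge\kappa$. Any maximizer $u$ minimizes $\kappa'\sum_j|u_j|^{1+\beta}+s\tau$ over $\mathbb R^J$. After a change of sign, $s>0>\tau$. We claim that $u$ takes exactly two values.

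*No coordinate is zero.* Replacing a zero by $-y$ would change the objective by $-sy^\beta+O(y)$, which is negative for small $y>0$.

*The negative coordinates coincide.* At a coordinate $-y$, stationarity gives

$$
\tau+\beta sy^{\beta-1}-\kappa'(1+\beta)y^\beta=0,
$$

and the left side is strictly decreasing in $y$.

*The positive coordinates coincide.* Otherwise write two of them as $m(1\pm t)$ with $0<t<1$. Varying $t$ keeps $s$ fixed. Up to a constant, the objective equals

$$
2m^\beta\sum_{n\ge1}\binom{1+\beta}{2n}\Big[\kappa'm-s\,\frac{2n-1-\beta}{1+\beta}\Big]t^{2n}.
$$

The binomial coefficients are positive. For some $n_0\ge0$, the bracket is nonnegative for $n\le n_0$ and negative for $n>n_0$. The derivative in $t$, divided by $t^{2n_0}$, is therefore strictly decreasing. So there is no local minimum in $(0,1)$, a contradiction.

After scaling, $u$ has the form in (5), with $kz>l>kz^\beta$. Hence $z>1$ and $k<J/2$. Since $\kappa\le\kappa'$, we have $B_\beta(u)\le0$, that is, $Q_k(z)\ge z^\beta$. In particular $z>(l+\kappa)/k$, and (3) forces $Q_k(z)=z^\beta$. Thus $\kappa'=\kappa$ and $B_\beta\ge0$ everywhere.

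Every nontrivial zero of $B_\beta$ is a maximizer, so it has the form just described. By (5), $B_0$ is negative there. It is also continuous there, since no coordinate vanishes. By compactness, the sphere $|u|_1=1$ is the union of a set on which $B_0\le-C_1<0$ and a set on which $B_\beta\ge C_3>0$. On the cone over the first set, $B_\beta-B_0\ge C_1|u|_1$. On the cone over the second,

$$
B_\beta-B_0\ge C_3|u|_1^{1+\beta}-(\kappa+J)|u|_1\geq C_1|u|_1-C_2 .\qquad\square
$$

**Lemma 2.** *Let $f=\sum_j\mathbf 1\{x_j\in S\}$ and $0<\delta=\mathbb Ef\le1/20$. Then $\|Rf\|_1\lesssim\omega(\delta)$.*

*Proof.* By (4) it suffices to bound $\mathbb E|v|_1$. Multiply the second equation in (4) by $v_j^{\langle b\rangle}$, take expectations and sum over $j$:

$$
\mathbb EB_b(v)=\kappa\sum_j\mathbb E\big[fv_j^{\langle b\rangle}\big].
$$

We have $f\le J$, $\gamma(f>0)\le\delta$ and $\|v_j\|_2\le\|f\|_2\le\sqrt{J\delta}$. Hölder's inequality bounds each expectation on the right in absolute value by $J\delta^{1-b/2}(J\delta)^{b/2}$. Hence

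$$
|\mathbb EB_b(v)|\lesssim\delta\quad\text{uniformly in }b\in[0,1].\tag{6}
$$

If $\kappa>J-2$, combine (6) with part 1 of Lemma 1.

If $\kappa=J-2$ and $\delta$ is small, take $b=1/\log(1/\delta)$. Part 2 and Jensen's inequality give

$$
\mathbb E|v|_1\lesssim\Big(\frac{\delta}{b\log(1/b)}\Big)^{1/(1+b)}\lesssim\omega(\delta).
$$

For $\delta$ bounded away from zero, the $L^2$ bound suffices.

If $\kappa<J-2$, apply part 3 to $v/\delta^\alpha$. By (6),

$$
\delta^{-\alpha}\,\mathbb E|v|_1\lesssim1+\delta^{1-\alpha(1+\beta)}+\delta^{1-\alpha}\le3.\qquad\square
$$

*Proof of Theorem 1.* Let $0<\gamma[S]\le\delta$, with $f$ as in Lemma 2. Put $\gamma^t=\Gamma(g-tf,\mathcal X)$ and $\delta_t=\gamma^t[S]$. This path is smooth by the implicit function theorem, and it converges to $\gamma^{-S}$ by (F1). Differentiating (2) and using $\mathbb E\,\partial_t\log\gamma^t=0$ gives

$$
\partial_t\log\gamma^t=-R(f-\delta_t),\tag{7}
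$$

with $R$ evaluated at $\gamma^t$. Since $f$ is integer valued, $\operatorname{Var}f\ge\delta_t(1-\delta_t)$. Therefore

$$
\partial_t\delta_t=-\langle f-\delta_t,R(f-\delta_t)\rangle\le-\frac{\kappa}{\kappa+J}\,\delta_t(1-\delta_t).
$$

It follows that $\delta_t\le\delta e^{-at}$, where $a=\kappa/(2\kappa+2J)$. In all three cases $\omega$ is increasing on $(0,1/20]$, and $\omega(\delta e^{-y})\le(1+y)e^{-y/2}\omega(\delta)$ for $y\geq0$. By (7) and Lemma 2,

$$
\|\gamma-\gamma^{-S}\|\le\int_0^\infty\big(\|Rf\|_1+\delta_t\big)\,dt\lesssim\int_0^\infty\omega(\delta e^{-at})\,dt\lesssim\omega(\delta).\tag{8}
$$

For the lower bound when $\kappa>J-2$, delete one individual of weight $\delta$; such data sets exist by (F2). When $\kappa\le J-2$, use the lower bound in Theorem 2.B with $N$ a large multiple of $1/\delta$. Its proof does not use Theorem 1. $\square$

### A.2 Proof of Corollary 1

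Use (F2) to split off the excess $(\mu_j-\mu_j')_+$ from the first data set. The excess has total weight at most $\delta$. Deleting it leaves marginals proportional to $\min(\mu_j,\mu_j')$. The same operation on the second data set leaves the same marginals. Apply Theorem 1 twice, noting that merging copies does not increase $\|\cdot\|$. $\square$

### A.3 Proof of Theorem 2

*Part A.* Write $\gamma'=\gamma^{-S}$. For $a\in\mathcal X_1\setminus S$,

$$
\gamma_1(a)\,\|\gamma(\cdot\mid a)-\gamma'(\cdot\mid a)\|\le2\sum_{x:\,x_1=a}|\gamma(x)-\gamma'(x)|.
$$

Summing over $a$ and accounting for the renormalization of $\mu_1$ gives

$$
|\hat\psi-\hat\psi^{-S}|\le2\Lambda\|\gamma-\gamma^{-S}\|+2\mu_1(S).\tag{9}
$$

Since $\mu_1(S)\le\Lambda\delta$, the claim follows from (8).

*Part B.* The upper bounds follow from (8) and (9). For the lower bounds, we prescribe an alternating response to the deletion and then choose masses for which this response is exact.

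*Step 1: parameters.* If $\kappa<J-2$, let $(k,z)$ attain (3), so that $Q:=Q_k(z)=z^\beta$. Choose $L$ with $(zQ)^{L-1}\le N<(zQ)^L$.

If $\kappa=J-2$, let $k=1$, let $L$ be the largest integer with $L^{L-1}\le N$, and put $z=N^{1/(L-1)}\ge L$. Then $Q:=Q_1(z)=1-O(1/z)$, so $Q^n\asymp1$ for $n\le L$. Also $L\asymp\log N/\log\log N$.

In both cases, with $l=J-k$ and $s=kz-l$,

$$
Q\asymp1,\qquad s-\kappa\asymp z,\qquad(zQ)^{L-1}\asymp N,\qquad\sum_{n=1}^{L-1}Q^n\asymp N\omega(1/N).\tag{10}
$$

*Step 2: the response and the masses.* Define

$$
v_n=(-1/z)^n\quad(1\le n<L),\qquad v_L=-\frac{k\,v_{L-1}}{\kappa+l},
$$

$$
w_1=-\infty,\qquad w_n=-\frac{kv_{n-1}+lv_n}{\kappa}\quad(2\le n\le L).
$$

Then $w_L=v_L$, and

$$
w_n-v_n=\frac{s-\kappa}{\kappa}\,v_n\quad(2\le n<L),\qquad v_n-w_{n+1}=\lambda_nv_n\quad(1\le n<L).
$$

Here $\lambda_n=1+s/(\kappa z)$ for $n\le L-2$, and $\lambda_{L-1}=1+k/(\kappa+l)$. In particular $\lambda_n\asymp1$. Set $m_1=1$ and

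$$
\frac{m_{n+1}}{m_n}=\frac lk\cdot\frac{e^{w_n-v_n}-1}{1-e^{w_{n+1}-v_n}}\qquad(1\le n<L).\tag{11}
$$

Numerator and denominator both have the sign of $v_n$, so every $m_n$ is positive. For $2\le n\le L-2$ the ratio is $zQ\,e^{O(z^{1-n})}$. For $n=1$ and $n=L-1$ it is $\asymp z$. The errors are summable because $z$ is bounded away from one. Hence $m_n\asymp(zQ)^{n-1}$ and $M:=\sum_nm_n\asymp N$.

Put $m_0=m_{L+1}=0$ and $p_n=(lm_n+km_{n+1})/J$ for $0\le n\le L$. Then $\sum_np_n=M$, $p_n\asymp(zQ)^n$ for $n<L$, and $p_L\asymp N$.

*Step 3: two exact solutions.* Divide each arm into levels $0,\dots,L$. Level $0$ contains $N_0=1$ individual. Level $n$ contains $N_n=\lceil Np_n/(2M)\rceil$ individuals for $1\le n<L$, and level $L$ contains the rest. Then $N_n\asymp p_n$ for every $n$. Let $S$ consist of the $J$ individuals at level $0$.

*Layer $n$* is the set of tuples with $k$ members at level $n-1$ and $l$ members at level $n$. Let $E$ be the union of layers $1,\dots,L$, and let $\gamma$ spread mass $m_n/M$ uniformly over layer $n$. An individual at level $n$ has weight $p_n/(MN_n)\asymp1/N$.

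The left side of (2) takes a constant value $h_n$ on layer $n$. Solve $ka_{n-1}+la_n=h_n$ recursively from $a_0=0$. Put $g(x)=\sum_ja_{n_j}$, where $n_j$ is the level of $x_j$. Then $\gamma=\Gamma(g,E)$.

Let $\gamma'$ be the probability vector proportional to $e^{w_n}\gamma$ on layer $n$. By (11) and $w_L=v_L$, its marginals are proportional to $e^{v_n}\gamma_j$ at the levels $n\ge1$. Since $w_n+\kappa^{-1}(kv_{n-1}+lv_n)=0$, it satisfies (2), with the same $g$, on layers $2,\dots,L$. These are exactly the tuples of $E$ that avoid $S$.

*Step 4: the change in the estimate.* Let $Y=(-1)^n$ at level $n$. Consider an individual of arm 1 at level $n$, where $1\le n<L$. Its conditional probability of layer $n+1$ is $\pi_n=km_{n+1}/(Jp_n)\asymp1$ under $\gamma$, and $\pi_ne^{-\lambda_nv_n}$ under $\gamma'$.

The conditional mean of $Y(x_2)$ is $(-1)^n(k-1-l)/(J-1)$ in layer $n+1$, and $(-1)^n(l-1-k)/(J-1)$ in layer $n$. The imputed outcome therefore increases by

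$$
\frac{2(l-k)}{J-1}\,\pi_n\,(-1)^n\big(1-e^{-\lambda_nv_n}\big)\asymp z^{-n}.
$$

At level $L$ it is unchanged. Removing the individual at level $0$ from the average contributes $O(1/N)$. By (10),

$$
\frac1N\sum_{n=1}^{L-1}N_nz^{-n}\asymp\frac1N\sum_{n=1}^{L-1}Q^n\asymp\omega(1/N).
$$

Since $N\omega(1/N)\to\infty$, the estimate increases by $\gtrsim\omega(1/N)$.

*Step 5: a Euclidean cost.* Put $y_n=(-k/l)^n$ and

$$
c_0(x)=\Big(\sum_jy_{n_j}\Big)^2+\sum_{i<j}(n_i-n_j)^2\big((n_i-n_j)^2-1\big)\ge0 .
$$

The second sum vanishes exactly when all levels lie in some pair $\{n-1,n\}$. In that case the first term vanishes exactly when $k$ of the levels equal $n-1$. So $\{c_0=0\}=E$.

Take uniform $\mu_j$ and the cost $c=\varepsilon(tc_0-g)$. By (F1), the matchings before and after deleting $S$ converge to $\gamma$ and $\gamma'$ as $t\to\infty$. All individuals present have positive limiting weight, so the estimates converge too. Fix $t$ large enough to preserve the bounds above. Inequality (9) then also gives the lower bound on the distance between the two matchings.

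It remains to represent $c$ by covariates. The interaction in $c_0$ between two members at levels $n$ and $n'$ is

$$
2y_ny_{n'}+(2n-4n^3)n'+6n^2n'^2-4nn'^3 .
$$

Hence $c=\sum_jU(n_j)-2\sum_{i<j}\langle\xi(n_i),\xi'(n_j)\rangle$ for some real $U$ and some $\mathbb R^4$-valued $\xi,\xi'$.

Give each pair $i<j$ a block of four coordinates. In that block an individual at level $n$ has the value $\xi(n)$ in arm $i$, the value $\xi'(n)$ in arm $j$, and zero in every other arm. Give each arm one further coordinate, which is zero in the other arms. Choose it so that $(J-1)|X_a|^2=U(n)+C$ at level $n$, for one sufficiently large constant $C$. The Euclidean cost then equals $c+JC$, which has the same matchings. The dimension is $4\binom J2+J=2J^2-J$. $\square$

### A.4 Proof of Proposition 1

Let $K(\gamma)$ be the operator norm of $\mathcal T^{-1}$ for the norm $\max_j\|v_j\|_\infty$.

**Lemma 3.** *If a class is closed under splitting individuals and is Lipschitz, then $K$ is bounded on it. If a class is closed under changing the $\mu_j$ and $K$ is bounded on it, then it is Lipschitz.*

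*Proof.* The operator $\mathcal T$ is self-adjoint for the inner product $\sum_j\mathbb Eu_jv_j$. So $K$ is also the norm of $\mathcal T^{-1}$ for $\sum_j\|v_j\|_1$.

For the second claim, (4) gives $\|Rf\|_1\le(1+JK)\|f\|_1$. The path $\gamma^t$ in (8) changes only the $\mu_j$, so it stays in the class. Thus (8) gives a linear bound.

For the first claim, fix $a\in\mathcal X_j$ and $f=\mathbf 1\{x_j=a\}$. Split off a fraction $\eta$ of $a$ and delete it. After merging copies, the result is $\gamma^t$ with $t=-(1+1/\kappa)\log(1-\eta)$. Letting $\eta\to0$ in the Lipschitz bound and using (7) gives $\|Rf\|_1\le(C+1)\gamma_j(a)$.

Let $e_a$ have $j$-th component $\mathbf 1_{\{a\}}$ and all other components zero. Then $(P_if)_i=(\mathcal T-\kappa)e_a$, so (4) gives

$$
(P_iRf)_i=\kappa e_a-\kappa^2\,\mathcal T^{-1}e_a .
$$

This bounds the $L^1$ norm of $\mathcal T^{-1}e_a/\gamma_j(a)$ uniformly. The vectors $\pm e_a/\gamma_j(a)$ are the extreme points of the unit ball, so $K$ is bounded. $\square$

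*Proof of Proposition 1.* Theorem 1 covers $\kappa>J-2$. Let $\kappa\le J-2$. For $0<\eta<1$ consider, on $\{0,\dots,L\}^J$,

$$
\gamma(n_1,\dots,n_J)\propto\eta^{\sum_{i<j}(n_i-n_j)^2-2\sum_jn_j}.\tag{12}
$$

Give level $n$ the covariate $n\sqrt{\varepsilon\log(1/\eta)}$. By (2), $\gamma$ is the matching for the Euclidean cost and the common marginal $\mu$ defined by

$$
\mu(n)^{1+1/\kappa}\propto\eta^{-2n}\gamma_1(n)^{1/\kappa}.
$$

Given $n_1=n$, the exponent in (12) equals, up to a constant,

$$
\sum_{j\ge2}(n_j-n-1)^2+\sum_{2\le i<j}(n_i-n_j)^2 .
$$

As $\eta\to0$, all other coordinates therefore concentrate at $\min(n+1,L)$. By symmetry the same holds when conditioning on any other arm.

Let $v_j(n)=(-1)^nd_n$, where $d_L=0$ and $(1+\kappa)d_n=(J-1)d_{n+1}+1$. In the limit, $(\mathcal Tv)_j(n)$ equals $(-1)^n$ for $n<L$ and $0$ for $n=L$. Since $J-1\ge1+\kappa$, we have $d_0\ge L/(1+\kappa)$. Thus $K$ is unbounded on the class, and Lemma 3 applies. $\square$

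### A.5 Proof of Theorem 3

By (2), the matchings with cost graph $G$ are exactly the positive probability vectors that factor over the edges of $G$. By Lemma 3, $G$ is Lipschitz if and only if $K$ is bounded on these.

*Part A.* Put $\theta=1/(1+\kappa)$. Define a nonnegative matrix on the directed edges of the tree by

$$
(\mathsf Bm)_{ij}=(1-\theta)\sum_{q\sim i,\ q\ne j}m_{qi}+\theta\,m_{ji}.
$$

We show that boundedness of $K$ and positive definiteness of $\mathsf H_\kappa$ are both equivalent to $\operatorname{spr}(\mathsf B)<1$, where $\operatorname{spr}$ denotes the spectral radius.

*Step 1: $\operatorname{spr}(\mathsf B)<1$ implies that $K$ is bounded.* Let $\mathcal Tv=r$. Put $h_{ij}=P_i\sum_qv_q$, where $q$ ranges over the component of $i$ after removing the edge $ij$. The Markov property of $\gamma$ gives

$$
v_i=\theta\Big(r_i-\sum_{q\sim i}P_ih_{qi}\Big),\qquad h_{ij}=v_i+\sum_{q\sim i,\ q\ne j}P_ih_{qi}.
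$$

Consequently

$$
h_{ij}=\theta r_i+(1-\theta)\sum_{q\sim i,\ q\ne j}P_ih_{qi}-\theta P_ih_{ji}.\tag{13}
$$

If $|r|\le1$, the vector $m=(\|h_{ij}\|_\infty)$ satisfies $m\le\theta\mathbf 1+\mathsf Bm$. When $\operatorname{spr}(\mathsf B)<1$, iterating this inequality bounds $h$, and hence $v$.

*Step 2: the converse.* Suppose $K$ is bounded, and fix $L$. Let $\mathcal X_i$ consist of a point $*$ and the triples $(n,j,\sigma)$ with $0\le n<L$, $j\sim i$ and $\sigma=\pm1$. For $q\sim i$ define $F_{iq}:\mathcal X_i\to\mathcal X_q$ by $F_{iq}(*)=*$ and

$$
F_{iq}(n,j,\sigma)=\begin{cases}(n+1,i,\sigma),&q\ne j,\\(n+1,i,-\sigma),&q=j.\end{cases}
$$

Any triple at level $L$ is read as $*$.

For small $\eta$, give each triple the mass $\eta^{L-n}$, and give $*$ the remaining mass. Couple adjacent arms $i,q$ as follows. In increasing order of level, each triple in either arm sends all its unused mass to its image in the other arm. What remains is placed on $(*,*)$. Only a fraction $O(\eta)$ of the mass of any point is used by lower levels.

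Mix each of these couplings with the product coupling, giving the latter weight $\eta$, and glue them into a positive Markov measure on the tree. As $\eta\to0$, the law of $x_q$ given $x_i=a$ concentrates at $F_{iq}(a)$.

Solve $\mathcal Tv=r$ for $r_i(n,j,\sigma)=\sigma$ and $r_i(*)=0$. The functions $v$ and $h$ are bounded independently of $\eta$ and $L$. Pass to a subsequential limit as $\eta\to0$. At $*$ we obtain $\kappa v_i(*)+\sum_qv_q(*)=0$ for all $i$, so $v$ and $h$ vanish there. Backward induction in (13) now yields

$$
h_{ij}(n,j,\sigma)=\sigma\theta\sum_{p=0}^{L-n-1}(\mathsf B^p\mathbf 1)_{ij}.
$$

These sums are bounded independently of $L$. As $\mathsf B$ is nonnegative, $\operatorname{spr}(\mathsf B)<1$.

*Step 3: reduction to vertices.* Put $a=1-2\theta$ and $M_i=\sum_{q\sim i}m_{qi}$. The equation $\mathsf Bm=\lambda m$ reads $\lambda m_{ij}+am_{ji}=(1-\theta)M_i$. For $\lambda\ge1>|a|$, it is equivalent to

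$$
m_{ji}=\frac{(1-\theta)(\lambda M_j-aM_i)}{\lambda^2-a^2}.
$$

Summing over $j\sim i$ shows that such a $\lambda$ is an eigenvalue of $\mathsf B$ if and only if the symmetric matrix

$$
\mathsf W(\lambda)=(\lambda^2-a^2)I+(1-\theta)(a\mathsf D-\lambda\mathsf A)
$$

is singular. We have $\mathsf W(1)=\theta(1-\theta)\mathsf H_\kappa$, and $\mathsf W(\lambda)\succ0$ for large $\lambda$. If $\mathsf H_\kappa$ is not positive definite, then $\mathsf W(\lambda)$ is singular for some $\lambda\ge1$, so $\operatorname{spr}(\mathsf B)\ge1$.

If $\mathsf H_\kappa\succ0$, the same holds for every larger $\kappa$, because $\mathsf D-\mathsf A\succeq0$. So $1$ is never an eigenvalue of $\mathsf B$ as $\theta$ decreases to $0$. At $\theta=0$, $\mathsf B$ is the nonbacktracking matrix of a tree and is nilpotent. The spectral radius is continuous and, by the Perron–Frobenius theorem, is itself an eigenvalue. Hence $\operatorname{spr}(\mathsf B)<1$.

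For a star, taking a Schur complement turns $\mathsf H_\kappa\succ0$ into

$$
\big(4+(\kappa-1)(J-1)\big)(3+\kappa)>(J-1)(1+\kappa)^2,
$$

which simplifies to $\kappa>J-4$.

*Part B: trees.* For a tree, $\mathbf 1^\top(4I-\mathsf D-\mathsf A)\mathbf 1=4$, and the kernel of $\mathsf D-\mathsf A$ consists of the constants. So $\mathsf H_\kappa\succ0$ for all $\kappa>0$ if and only if $\mathsf D+\mathsf A\preceq4I$.

This holds for a path, where the row sums of $\mathsf D+\mathsf A$ are at most $4$. It holds for the star with three leaves, where $(3,1,1,1)$ is a positive eigenvector with eigenvalue $4$. Every other tree contains this star together with a further edge touching it. Extending $(3,1,1,1)$ by zero then gives a Rayleigh quotient above $4$.

*Part B: graphs with a cycle.* A connected subgraph of a Lipschitz graph is Lipschitz: set the other costs to zero and put a single individual in each other arm. It therefore suffices to show that a cycle of length $p+2$, $p\ge1$, is not Lipschitz when $\kappa<1$.

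Take (12) with three arms, and replace the third coordinate by $p$ identical copies. The result is a limit of positive measures that factor over the cycle, obtained by penalizing disagreement between consecutive copies. Let $v_j(n)=\xi\zeta^n$ in the first two arms and $v_j(n)=\xi'\zeta^n$ in the copies. In the limit $\eta\to0$, $\mathcal Tv$ vanishes below level $L$ provided that

$$
(1+\kappa+\zeta)\,\xi+p\zeta\,\xi'=0,\qquad2\zeta\,\xi+(p+\kappa)\,\xi'=0 .
$$

The determinant of this system is positive at $\zeta=0$. At $\zeta=-1$ it equals $\kappa(p+\kappa)-2p<0$. So there is a nonzero solution $(\xi,\xi')$ for some $\zeta\in(-1,0)$.

Given that one coordinate is at level $L$, all coordinates are at level $L$ in the limit, so $\mathcal Tv=O(|\zeta|^L)$ there. Since $v$ has order one at level $0$, we get $\sup K\gtrsim|\zeta|^{-L}$ for every $L$. By Lemma 3, the cycle is not Lipschitz. $\square$
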